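# FedSAW: Variance-Fair Federated Least Squares through a Signed Allocation Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair federated learning often asks for a model that minimizes the mean client loss plus $\sqrt\rho$ times the standard deviation of the losses. This objective is nonconvex and is usually replaced by a surrogate. We ask how long it takes to optimize the objective itself. We consider least-squares clients whose Hessians are at most $\kappa$ times the average Hessian, with arbitrary labels. The problem is convex when $\rho(\kappa-1)\le1$ and NP-hard otherwise. Our randomized algorithm, FedSAW, finds a $(1+\varepsilon)$-approximate global minimizer in time $2^{O((1+\rho)\kappa/\varepsilon^2)}$ times a fixed polynomial in the input size. Under randomized Gap-ETH, this exponent is optimal up to an absolute constant for all $\rho\ge1$ and $\kappa\ge10$. We also obtain matching bounds, under the same conditions, for higher-moment and worst-client disparities.

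## I. Introduction

A model trained by federated learning (FL) can serve some clients much better than others. FedMABA [1] addresses this by adding the standard deviation of the client losses to their mean. Wang et al. remark there that the resulting problem is NP-hard, and they pass to a convex surrogate that allocates nonnegative weights to the clients. The remark leaves a question open: *which kind of heterogeneity makes the original objective hard, and how much computation does a given accuracy cost?*

We answer this for least squares with **Fed**erated learning through a **S**igned **A**llocation **W**alk (FedSAW). The relevant parameter is the ratio $\kappa$ between individual and average curvature. Our contributions are:

1. **A sharp threshold.** The objective is convex if $\rho(\kappa-1)\le1$. For every other pair $(\rho,\kappa)$, minimizing it is NP-hard.
2. **An approximation scheme.** FedSAW reaches a factor $1+\varepsilon$ in time $2^{O((1+\rho)\kappa/\varepsilon^2)}\,\mathrm{poly}$. Neither the dimension nor the number $N$ of clients enters the exponent.
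3. **Explicit constraints.** The same algorithm approximately meets any feasible mean and variance target. In time $N^{O(\kappa/\varepsilon^2)}\,\mathrm{poly}$, it approximately meets any feasible upper and lower bounds on the individual losses.
4. **Matching lower bounds.** Under randomized Gap-ETH, for penalty weight at least 1 and $\kappa\ge10$, the exponent is optimal in the accuracy, the curvature ratio, the penalty weight and the order of the penalized moment.

## II. Related Work

**Variance regularization** was studied by Maurer and Pontil [2]. Duchi and Namkoong [3] give a convex robust surrogate, which is exact where the variance is large enough. BanditMTL [4] and FedMABA [1] use related surrogates. Xie et al. [5] express the exact penalty through signed weights, and Malekmohammadi and Yu [6] apply gradient methods to variance penalties in FL. MM-REx [7] and NegDRO [8] also allow negative weights. NegDRO has a global guarantee for linear regression under a causal model with identification conditions. We assume no data model.

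**Optimization over quadratic maps** is tractable for a fixed number of quadratics [9], [10], but that number enters the exponent of the running time. Gaussian rounding of semidefinite solutions is classical [11], and by itself leaves an error that need not be small. Sum-of-squares reweighting [12] shrinks the covariance before rounding, at cost $d^{O(\ell)}$ for degree $\ell$ in dimension $d$. We share its aim of reaching a small covariance. We get there with restarted random walks toward an unknown solution, an idea from Schöning's satisfiability algorithm [13]. We analyze the walk with the squared-distance potential familiar from the perceptron.

To our knowledge, no approximation scheme was known for the variance objective when both dimension and client count grow. The new ingredient is that whenever small Gaussian noise cannot finish the job, the signed weights reveal a step toward a global optimum that succeeds with constant probability.

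## III. Preliminaries and Metrics

### A. Federated Least Squares

There are $N\ge2$ clients, with losses
$$F_i(w)=|A_iw-b_i|^2,\qquad w\in\mathbb R^d,$$
where $|\cdot|$ is the Euclidean norm. Write $F=(F_1,\dots,F_N)$, $H_i=A_i^\top A_i$ and $\bar H=\frac1N\sum_iH_i$.

Each client sends the rational coefficients of $F_i$ once, and we measure the server's computation. The symbol $\mathrm{poly}$ denotes a polynomial in the input length $|I|$ whose degree does not depend on $\varepsilon$. Fixed finite parameters are rational.

**Assumption 1 (Curvature Ratio).** $H_i\preceq\kappa\bar H$ for every client $i$.

This always holds with $\kappa=N$, so the algorithm may assume $1\le\kappa\le N$. It does not restrict the labels. Ridge regression with coefficient $\alpha$ and features of norm at most $R$ satisfies it with $\kappa=1+R^2/\alpha$.

### B. Disparity Metrics

For $y\in\mathbb R^N$, let
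$$\mu(y)=\frac1N\sum_iy_i,\qquad \|y\|_q=\Big(\frac1N\sum_i|y_i|^q\Big)^{1/q},\qquad \sigma_q(y)=\|y-\mu(y)\mathbf 1\|_q,$$
with $\|y\|_\infty=\max_i|y_i|$. Throughout, $q\in[2,\infty]$ and $\bar q=\min\{q,\,2+\ln N\}$.

### C. Fair Optimization Objectives

Put $J_{q,\lambda}=\mu+\lambda\sigma_q$. With uniform client weights, the objective of [1] is
$$\min_w\ J_{2,\sqrt\rho}(F(w))=\min_w\ \Big\{\mu(F(w))+\sqrt{\rho\operatorname{Var}(F(w))}\Big\}.\tag{1}$$
Our algorithm handles a wider class.

**Definition 1 (Admissible Objective).** For $L\ge1$, a convex function $\Phi:\mathbb R^N\to\mathbb R$ is $(q,L)$-admissible if:

- $|\Phi(y)-\Phi(y')|\le L\|y-y'\|_q$ for all $y,y'$;
- $\Phi(y)\ge\|y\|_{q/2}$ for all $y\ge0$;
- its value and a subgradient are computable in polynomial time.

We write $\mathrm{OPT}=\min_w\Phi(F(w))$.

By Cauchy–Schwarz, $J_{2,\sqrt\rho}$ is $(2,\sqrt{1+\rho})$-admissible for every $\rho>0$. By the triangle inequality, $J_{q,\lambda}$ is $(q,3\lambda)$-admissible for $\lambda\ge1$. The objective of [7], [8] with weights at least $-a/N$, where $a\ge0$, equals $(1+a)\max_iy_i-a\mu(y)$. It is $(\infty,1+2a)$-admissible.

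**Remark 1 (Nonnegative weights do not suffice).** Take $\rho=1$, four clients with constant loss 1, and one client with loss $w^2$. Every surrogate that is nondecreasing in the losses, including that of [1], has $w=0$ as a minimizer. Objective (1) equals $6/5$ there, but equals $1$ at $w=1$.

## IV. FedSAW: Signed Allocation and Random Walk Method

This section locates the hard regime, describes the algorithm and states its guarantee. Proofs are in the appendices.

### A. Where the Objective Becomes Hard

Our running-time lower bounds use the following standard hypothesis [14], [15].

**Assumption 2 (Randomized Gap-ETH).** There are $\gamma,\delta>0$ such that no bounded-error randomized algorithm distinguishes, in time $O(2^{\delta m})$, satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\gamma m$ clauses.

**Theorem 1 (Sharp Threshold).** Fix $\rho>0$ and $\kappa\ge1$, and consider (1) under Assumption 1.

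(a) If $\rho(\kappa-1)\le1$, the objective is convex in $w$.

(b) If $\rho(\kappa-1)>1$, minimizing it is NP-hard. Under Assumption 2, it has no $(1+\varepsilon)$-approximation scheme running in time $2^{o(1/\varepsilon^2)}\,\mathrm{poly}$.

For $\rho=1$, the value used in [1], the threshold is $\kappa=2$.

### B. Signed Allocation and Model Update

Directions in $\ker\bar H$ affect no loss, so we discard them. After an affine change of coordinates,
$$\mu(F(w))=\mu(F(0))+|w|^2,\qquad H_i\preceq\kappa I.\tag{2}$$
Since $\Phi\ge\mu$ on nonnegative vectors, an optimum $w^*$ exists and $|w^*|^2\le\mathrm{OPT}$.

For $\varepsilon\in(0,1]$ and a guess $U$ of $\mathrm{OPT}$, set
$$T=\left\lceil\frac{10^4\,\bar q\,\kappa L^2}{\varepsilon^2}\right\rceil,\qquad \eta=\frac UT,\qquad \zeta=\frac{\varepsilon U}{16}.$$
Lemmas 1–3 assume a correct guess: $0<\mathrm{OPT}\le U\le2\,\mathrm{OPT}$.

At the current model $z$, the server considers a short shift $x$ and noise with covariance $S$. It predicts the losses
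$$y_i(x,S)=F_i(z)+\langle\nabla F_i(z),x\rangle+\operatorname{tr}(H_iS),\qquad |x|^2\le\eta,\quad 0\preceq S\preceq\eta I.\tag{3}$$
The noise is small in each direction, although its total size may be large.

For weights $p\in\mathbb R^N$ of either sign, define
$$G=\sum_ip_i\nabla F_i(z),\qquad D=\Big(\sum_ip_iH_i\Big)^-.$$
Here $M^-\succeq0$ is the negative part in the spectral decomposition $M=M^+-M^-$.

**Lemma 1 (Allocation).** Suppose $|z|^2\le4U$. In $O((LNd/\varepsilon)^2)$ projected subgradient steps, one can find weights $p$ and a pair $(x,S)$ feasible for (3) such that, for every $u\in\mathbb R^d$,
$$\Phi(F(z+u))\ \ge\ \Phi(y(x,S))-\zeta+\big[\sqrt\eta\,|G|+\langle G,u\rangle\big]+\big[\eta\operatorname{tr}D-u^\top Du\big].\tag{4}$$

So any model that clearly beats the prediction must be aligned either with the weighted descent direction or with the negative curvature. FedSAW guesses which.

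> **Algorithm 1: FedSAW**
>
> **Input:** losses $F$, a $(q,L)$-admissible $\Phi$, ratio $\kappa$, accuracy $\varepsilon$.
>
> **Initialize:** change coordinates as in (2). If $\Phi(F(0))=0$, return $0$.
>
> For each $U=2^{-j}\Phi(F(0))$ with integer $0\le j\le\log_2(1+LN)$, make $2^{80T+2}$ independent runs. Each run starts at $z=0$ and repeats the following $16T+1$ times:
>
> 1. Run the procedure of Lemma 1 to obtain $x,S,G,D$.
> 2. Record a candidate $w\sim\mathcal N(z+x,S)$.
> 3. Toss a fair coin. On heads, set $v=-G/|G|$. On tails, draw $v\sim\mathcal N(0,D/\operatorname{tr}D)$. If the denominator is zero, set $v=0$.
> 4. Update $z\leftarrow z+\sqrt\eta\,v/16$.
>
> **Output:** the candidate with the least $\Phi(F(w))$.

### C. Global Convergence Analysis of FedSAW

Call $z$ *good* if the pair computed at $z$ satisfies $\Phi(y(x,S))\le\mathrm{OPT}+2\zeta$.

**Lemma 2 (Progress).** If $|w^*-z|\le|w^*|$ and $z$ is not good, then with probability at least $1/32$ the update decreases $|w^*-z|^2$ by at least $\eta/16$.

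**Lemma 3 (Rounding).** If $z$ is good, then with probability at least $1/2$ its candidate satisfies $\Phi(F(w))\le(1+\varepsilon)\mathrm{OPT}$.

**Theorem 2 (Approximation Scheme).** Let Assumption 1 hold, let $\Phi$ be $(q,L)$-admissible, and let $\varepsilon\in(0,1]$. With probability at least $2/3$, FedSAW returns $w$ with $\Phi(F(w))\le(1+\varepsilon)\mathrm{OPT}$. Its running time is
$$2^{O(\bar q\,\kappa L^2/\varepsilon^2)}\,\mathrm{poly}.$$
For objective (1), this is $2^{O((1+\rho)\kappa/\varepsilon^2)}\,\mathrm{poly}$.

**Corollary 1 (Explicit Constraints).** Under Assumption 1, each of the following succeeds with probability at least $2/3$.

(a) Suppose some model has mean loss at most $M$ and standard deviation at most $s$. Given $M$ and $s$, one can find a model with mean at most $(1+\varepsilon)M$ and standard deviation at most $s+\varepsilon M$, in time $2^{O(\kappa/\varepsilon^2)}\,\mathrm{poly}$.

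(b) Suppose some model has $F_i\in K_i$ for given closed intervals $K_i\subseteq[0,M]$. One can find a model with every $F_i$ within $\varepsilon M$ of $K_i$, in time $N^{O(\kappa/\varepsilon^2)}\,\mathrm{poly}$.

## V. Matching Lower Bounds

We now compare FedSAW with all randomized algorithms.

**Theorem 3 (Optimal Exponent).** Under Assumption 2, there is $c>0$, depending only on $\gamma$ and $\delta$, with the following property. Fix $q\in[2,\infty]$, $\lambda\ge1$ and $\kappa\ge10$, and consider minimizing $J_{q,\lambda}(F(w))$ under Assumption 1.

(a) No randomized $(1+\varepsilon)$-approximation scheme runs in time $2^{c\,\bar q\,\kappa\lambda^2/\varepsilon^2}\,\mathrm{poly}$.

(b) For $q=\infty$ and each sufficiently small fixed $\varepsilon$, no randomized $(1+\varepsilon)$-approximation algorithm runs in time $O(|I|^{c\kappa\lambda^2/\varepsilon^2})$.

In this range, Theorems 2 and 3 give the following costs, up to polynomial factors.

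| Disparity penalty, with weight $\lambda$ | Time for a factor $1+\varepsilon$ |
|---|---|
| Standard deviation | $2^{\Theta(\kappa\lambda^2/\varepsilon^2)}$ |
| $\sigma_q$, for fixed finite $q$ | $2^{\Theta(q\kappa\lambda^2/\varepsilon^2)}$ |
| Largest deviation from the mean | $N^{\Theta(\kappa\lambda^2/\varepsilon^2)}$ |

## VI. Conclusion and Future Works

For least-squares clients, curvature heterogeneity controls the difficulty of variance fairness. It fixes the boundary between convexity and NP-hardness. Under Gap-ETH, it also fixes the cost of approximation when $\rho\ge1$ and $\kappa\ge10$.

The constants in FedSAW are large, and we make no claim of practical speed. We have not determined how the optimal exponent depends on $\rho$ and $\kappa$ outside the range of Theorem 3. Communication-efficient versions and partial participation also remain open.

## Appendix A. Analysis of the Algorithm

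**Proof of Lemma 1.** We use the regret bound for online projected gradient descent [16]. On a convex set of diameter $\Delta$, with convex losses whose gradients have norm at most $B$, the average regret after $R$ steps is $O(\Delta B/\sqrt R)$.

Work in the variables $(x/\sqrt\eta,\,S/\eta)$, with the Frobenius norm on matrices. The domain has diameter $O(\sqrt d)$. Projection rescales the vector and clips the eigenvalues of the matrix.

By (2), $F_i(z)\le5NU$, so $|\nabla F_i(z)|\le2\sqrt{\kappa F_i(z)}\le5N\sqrt U$. Also $\|H_i\|_F\le N\sqrt d$ and $\eta\le U$. Hence each $y_i$ is $6N\sqrt d\,U$-Lipschitz in these variables.

At step $t$, let $y^t$ be the current prediction and choose $p^t\in\partial\Phi(y^t)$. Use the affine loss $\langle p^t,y(\cdot)\rangle$. Since $|\langle p^t,f\rangle|\le L\|f\|_\infty$ for all $f$, this loss is $6LN\sqrt d\,U$-Lipschitz.

Let $p$ and $(x,S)$ be the averages over $R=O((LNd/\varepsilon)^2)$ steps. Then
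$$\frac1R\sum_t\langle p^t,y^t\rangle\le\zeta+\min_{x',S'}\langle p,y(x',S')\rangle=\zeta+\langle p,F(z)\rangle-\sqrt\eta\,|G|-\eta\operatorname{tr}D.$$
Averaging the subgradient inequalities and applying Jensen's inequality gives
$$\Phi(F(z+u))\ge\Phi(y(x,S))+\langle p,F(z+u)\rangle-\frac1R\sum_t\langle p^t,y^t\rangle.$$
Because the losses are quadratic,
$$\langle p,F(z+u)\rangle\ge\langle p,F(z)\rangle+\langle G,u\rangle-u^\top Du.$$
These three inequalities give (4). ∎

**Proof of Lemma 2.** We have $|z|\le2|w^*|\le2\sqrt U$, so Lemma 1 applies. Put $u=w^*-z$. Since $z$ is not good, (4) gives
$$\big[-\langle G,u\rangle-\sqrt\eta\,|G|\big]+\big[u^\top Du-\eta\operatorname{tr}D\big]>\zeta.\tag{5}$$
One bracket therefore exceeds $\zeta/2$. Let $E$ be the event that $\langle v,u\rangle\ge\sqrt\eta$ and $|v|^2\le12$.

If the first bracket exceeds $\zeta/2$, then $G\ne0$ and heads implies $E$.

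If the second does, then $D\ne0$. On tails, $\langle v,u\rangle$ is a centered Gaussian with variance greater than $\eta$, and $\mathbb E|v|^2=1$. By Markov's inequality,
$$\Pr(E\mid\text{tails})\ge\Pr(\mathcal N(0,1)\ge1)-\tfrac1{12}>\tfrac1{16}.$$

In both cases $\Pr(E)\ge1/32$. On $E$,
$$\Big|u-\frac{\sqrt\eta}{16}v\Big|^2\le|u|^2-\frac\eta8+\frac{12\eta}{256}<|u|^2-\frac\eta{16}.\qquad∎$$

**Proof of Lemma 3.** Write $y=y(x,S)$, $r=\bar q$ and $\nu=r\kappa\eta$. The choice of $T$ gives
$$\nu\le\frac{2\varepsilon^2\,\mathrm{OPT}}{10^4L^2}.\tag{6}$$
Since $z$ is good, $\Phi(y)\le(1+\varepsilon/4)\mathrm{OPT}$.

Let $\bar y=\mathbb EF(w)\ge0$. Then $\bar y_i=y_i+x^\top H_ix$, and $0\le x^\top H_ix\le\kappa\eta$. Therefore
$$\Phi(\bar y)\le\Phi(y)+L\nu\le2\,\mathrm{OPT}.$$

Write $w=z+x+S^{1/2}Z$ with $Z$ standard Gaussian. The function $f_i=\sqrt{F_i(w)}$ is $\sqrt{\kappa\eta}$-Lipschitz in $Z$. For $e_i=f_i-\mathbb Ef_i$, Gaussian concentration [17] states that
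$$\Pr(|e_i|>t)\le2e^{-t^2/(2\kappa\eta)}.$$
Integrating this tail gives $(\mathbb E|e_i|^a)^{1/a}\le\sqrt{2a\kappa\eta}$ for every $a\ge2$.

Now $F_i(w)-\bar y_i=2(\mathbb Ef_i)e_i+e_i^2-\mathbb Ee_i^2$ and $\mathbb Ef_i\le\sqrt{\bar y_i}$. Using $a=r$ and $a=2r$,
$$\big(\mathbb E|F_i(w)-\bar y_i|^r\big)^{1/r}\le3\sqrt{\nu\bar y_i}+8\nu.$$
Jensen's and Minkowski's inequalities then give
$$\mathbb E\|F(w)-\bar y\|_r\le3\sqrt{\nu\|\bar y\|_{r/2}}+8\nu.$$

Either $r=q$ or $N^{1/r}\le e$, so $\|\cdot\|_q\le e\|\cdot\|_r$. Also $\|\bar y\|_{r/2}\le\|\bar y\|_{q/2}\le\Phi(\bar y)\le2\,\mathrm{OPT}$. Hence
$$\mathbb E\|F(w)-\bar y\|_q\le9\sqrt{2\nu\,\mathrm{OPT}}+22\nu.$$
By Markov's inequality and (6), with probability at least $1/2$,
$$\Phi(F(w))\le\Phi(y)+45L\nu+18L\sqrt{2\nu\,\mathrm{OPT}}\le\big(1+(0.25+0.01+0.36)\varepsilon\big)\mathrm{OPT}.\qquad∎$$

**Proof of Theorem 2.** By (2), every entry of $F(0)$ and $F(w^*)$ lies in $[0,N\,\mathrm{OPT}]$. Thus
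$$\mathrm{OPT}\le\Phi(F(0))\le(1+LN)\mathrm{OPT}.$$
Either the algorithm returns an optimum immediately, or one of its guesses is correct. Fix that guess.

Apply Lemma 2 conditionally at each step until a good point is reached. With probability at least $32^{-16T}$, all steps before that time, among the first $16T$, make the stated progress.

On this event a good point is reached. Indeed, the initial squared distance is at most $\eta T$, so $16T$ steps of progress force $z=w^*$. That point is good by (4) with $u=0$.

By Lemma 3, one run succeeds with probability at least $2^{-80T-1}$. All $2^{80T+2}$ runs fail with probability at most $e^{-2}<1/3$. Factors polynomial in $T$, $L$ and $1/\varepsilon$ are absorbed into $2^{O(T)}$.

Polynomially many bits of precision suffice. Lemmas 2 and 3 hold with slack, and (5) shows that the denominator used in the analysis satisfies $|G|\ge\zeta/(2\sqrt U)$ or $\operatorname{tr}D\ge\zeta/(2U)$, respectively. ∎

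**Proof of Corollary 1.** For (a), take
$$\Phi(y)=M+(\mu(y)-M)_++(\sigma_2(y)-s)_+,$$
which is $(2,2)$-admissible. For (b), take
$$\Phi(y)=M+\max_i\operatorname{dist}(y_i,K_i),$$
which is $(\infty,1)$-admissible. In both cases $\mathrm{OPT}=M$, and Theorem 2 applies. ∎

## Appendix B. Threshold and Lower Bounds

All the hardness results use one construction.

**Lemma 4 (Hard Federations).** Let $\varphi$ be a 3-CNF formula with $m$ clauses. Let $k,h\ge1$ be integers with $h\le q$, and let $s\ge2$ be a power of two with $5m\le khs\le10m$. Fix rationals $\theta\in(0,1]$ and $\beta\in(0,1)$ such that
$$\lambda':=\lambda-\sqrt{\beta/(1-\beta)}>0.$$
In time $2^hm^{O(1)}$, one can construct $O_\beta(k2^hs^4)$ least-squares clients with curvature ratio at most $(1+\theta)k/\beta$. For $\Phi=J_{q,\lambda}$, they have these properties:

- If $\varphi$ is satisfiable, then $\mathrm{OPT}\le1$.
- If every assignment violates at least $\gamma_0m$ clauses, then
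$$\mathrm{OPT}\ge1+\frac{\lambda'\theta\gamma_0}{140}\sqrt{\frac\beta s}.$$

**Proof.**

*Step 1: affine forms.* The model has one coordinate for each variable and one auxiliary coordinate for each clause. Represent a literal by its variable's coordinate, negated when appropriate. For a clause with literals $l_1,l_2,l_3$ and auxiliary coordinate $e$, list the five affine forms
$$l_1,\quad l_2,\quad l_3,\quad e,\quad l_1+l_2+l_3+e-1.$$
Pad the list with constant forms $1$ to length $n=khs$. For each form $r$, define its *defect* $a=r(w)^2-1$.

Encode truth by $+1$ and falsehood by $-1$. In a satisfied clause, $l_1+l_2+l_3-1\in\{-2,0,2\}$, so some $e=\pm1$ makes the fifth form $\pm1$. A satisfying assignment therefore gives a model whose defects all vanish.

Conversely, round any model by signs. A violated clause has $l_1,l_2,l_3\le0$. If its first four defects have magnitude below $1/2$, then each $l_j<-0.7$ and $e<1.3$. Its fifth form is then below $-1.8$. So every violated clause has a defect of magnitude at least $1/2$. In the second case of the lemma, every model thus satisfies
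$$\sum|a|\ge\gamma_0m/2\ge\gamma_0n/20.\tag{7}$$

*Step 2: clients.* Arrange the defects into vectors $a_{gt}\in\mathbb R^s$, for $g\in[k]$ and $t\in[h]$. Let $\Xi$ be a multiset of $s^4$ vectors in $\{\pm1\}^s$ with uniform, four-wise independent coordinates. To build it, evaluate all polynomials of degree at most three over $\mathbb F_s$ and keep one bit of each value.

For each $(g,\xi,\tau)\in[k]\times\Xi\times\{\pm1\}^h$, create a *test client* with loss
$$F_{g,\xi,\tau}=1+\frac1{2hs}\sum_{t=1}^h\sum_{j=1}^s(1+\theta\tau_t\xi_j)\,a_{gtj}.$$
The coefficients of the defects are nonnegative and sum to at most 1. So this is a nonnegative combination of squared affine forms, which is a least-squares loss.

Replicate the test clients equally if needed, and add clients of constant loss 1, so that the test clients form exactly a $\beta$ fraction. When all defects vanish, every loss is 1. This proves the first case.

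Let $Q$ be the sum of $\nabla r\,\nabla r^\top$ over all listed forms. Every client has $H_i\preceq\frac{1+\theta}{2hs}Q$, while $\bar H=\frac{\beta}{2khs}Q$. This gives the curvature ratio.

*Step 3: disparity.* Fix a model satisfying (7). Let $\pi$ be the permutation of clients that replaces $\tau$ by $-\tau$ and fixes the constant clients. Then $2\sigma_q(F)\ge\|F-\pi F\|_q$.

For each $(g,\xi)$, some choice of $\tau$ makes $F_{g,\xi,\tau}-F_{g,\xi,-\tau}$ equal to
$$W_{g,\xi}=\frac{\theta}{hs}\sum_t|\langle\xi,a_{gt}\rangle|.$$

For $X=\langle\xi,a\rangle$ with $a\in\mathbb R^s$, four-wise independence gives $\mathbb EX^2=|a|^2$ and $\mathbb EX^4\le3|a|^4$. By Hölder's inequality, as in [18],
$$\mathbb E|X|\ge\frac{|a|}{\sqrt3}\ge\frac{\sum_j|a_j|}{\sqrt{3s}}.$$
With (7), this gives $\mathbb E_{g,\xi}W\ge\theta\gamma_0/(20\sqrt{3s})$. Since $q\ge2$ and $h\le q$,
$$\sigma_q(F)\ge\tfrac12(\beta2^{-h})^{1/q}\,\mathbb EW\ge\frac{\sqrt\beta}{4}\,\mathbb EW\ge\frac{\theta\gamma_0}{140}\sqrt{\frac\beta s}.\tag{8}$$

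*Step 4: mean.* The vector $Y=F-\mathbf 1$ is supported on at most a $\beta$ fraction of the clients. Cauchy–Schwarz gives $\mu(Y)^2\le\beta(\mu(Y)^2+\sigma_2(Y)^2)$. Hence
$$|\mu(F)-1|\le\sqrt{\beta/(1-\beta)}\;\sigma_q(F).$$
So $J_{q,\lambda}(F)\ge1+\lambda'\sigma_q(F)$, and (8) completes the proof. ∎

**Proof of Theorem 1.** (a) By Cauchy–Schwarz, as in [5],
$$J_{2,\sqrt\rho}(F(w))=\max\Big\{\frac1N\sum_i(1+t_i)F_i(w):\ \mu(t)=0,\ \|t\|_2\le\sqrt\rho\Big\}.$$
Fix a direction $v$ and put $f_i=v^\top H_iv$. Since $0\le f_i\le\kappa\mu(f)$, we have $\sigma_2(f)^2\le(\kappa-1)\mu(f)^2$. Therefore
$$\frac1N\sum_i(1+t_i)f_i\ge\big(1-\sqrt{\rho(\kappa-1)}\big)\mu(f)\ge0.$$
The objective is thus a maximum of convex quadratics.

(b) The condition $\rho(\kappa-1)>1$ is equivalent to $1/\kappa<\rho/(1+\rho)$. Choose a rational $\beta$ strictly between these two numbers, and a rational $\theta\in(0,1]$ with $(1+\theta)/\beta\le\kappa$. Apply Lemma 4 with $q=2$, $\lambda=\sqrt\rho$ and $k=h=1$. The choice of $\beta$ ensures $\lambda'>0$.

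Taking $\gamma_0=1/m$ gives a polynomial reduction from 3-SAT with gap $\Omega(m^{-3/2})$. This proves NP-hardness.

Taking $\gamma_0=\gamma$ gives a gap $\Omega(m^{-1/2})$. A scheme running in time $2^{o(1/\varepsilon^2)}\,\mathrm{poly}$ would then solve the problem of Assumption 2 in time $2^{o(m)}$. ∎

**Proof of Theorem 3.** In Lemma 4, take $\theta=1$, $\beta=1/5$, $k=\lfloor\kappa/10\rfloor$ and $\gamma_0=\gamma$. The curvature ratio is at most $10k\le\kappa$. Also $\kappa\le20k$ and $\lambda'\ge\lambda/2$.

In the unsatisfiable case, $\mathrm{OPT}\ge1+\lambda\gamma/(630\sqrt s)$. Evaluating a $(1+\varepsilon)$-approximate minimizer therefore decides the gap problem whenever
$$\varepsilon\le\frac{\lambda\gamma}{700\sqrt s}.\tag{9}$$
If $\varepsilon$ is also at least half of this bound, then
$$\frac{h\kappa\lambda^2}{\varepsilon^2}=O\Big(\frac{khs}{\gamma^2}\Big)=O\Big(\frac m{\gamma^2}\Big),\tag{10}$$
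with absolute implied constants. Below, $m$ is large.

(a) Take $h=\lfloor q\rfloor$ for finite $q$, and $h=\lceil\log_2m\rceil$ for $q=\infty$. Choose a power of two $s$ with $5m\le khs\le10m$. Choose $\varepsilon$ satisfying (9) and within a factor two of equality.

The instance has size polynomial in $m$, and $\bar q\le6h$. By (10), the supposed scheme decides the gap problem in time $2^{O(cm/\gamma^2)}m^{O(1)}$. This contradicts Assumption 2 when $c$ is a small enough multiple of $\delta\gamma^2$.

(b) Let $s$ be the largest power of two satisfying (9). Take $\varepsilon$ small enough that $s\ge2$ and $c\kappa\lambda^2/\varepsilon^2\ge1$. Set $h=\lceil5m/(ks)\rceil$, so that $5m\le khs\le10m$.

The instance has size $2^hm^{O(1)}$. By (10), constructing it, running the supposed algorithm and evaluating its output take time $2^{O(cm/\gamma^2)}m^{O(1)}$. This gives the same contradiction. ∎
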